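\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ks}{{k^\star}}
\newcommand{\LL}{\log\log T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Unimodal Bandits:\\ The Exact Second-Order Term of the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits whose mean rewards are unimodal on a known graph.
Combes and Proutiere showed that the optimal regret is
$(1+o(1))\,c(\theta)\log T$, where $c(\theta)$ involves only the neighbors of
the best arm. We determine the next term for Bernoulli rewards. Among anytime
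algorithms that satisfy the regret guarantee of UCB up to a constant factor, the
smallest achievable coefficient of $\LL$ is $2v(\theta)-\frac32c(\theta)$ for
almost every $\theta$. Here $v(\theta)$ is the minimum weight of a vertex cover
of the edges joining the arms at distance one from the best arm to those at
distance two. When the horizon is known, the coefficient is
$2v(\theta)-\frac52c(\theta)$. We prove both lower bounds and give an algorithm,
CSUB, that matches them. On every unimodal instance, CSUB also plays an arm of
gap $\Delta_k$ at most $72\log(T)/\Delta_k^2$ times in expectation. Some uniform
guarantee is needed for the question to have an answer: without one, any
$o(\log T)$ amount of regret can be saved on all instances at once.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly picks one of $K$ arms
and collects a random reward from it. Its regret after $T$ rounds is the expected
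loss relative to always picking the best arm. When the arms are unrelated,
\citet{lai1985} proved that every suboptimal arm contributes a multiple of
$\log T$ to the regret, and they found the optimal multiple.

Structure can remove most of these contributions. In a unimodal bandit
\citep{yu2011}, the arms are the vertices of a graph, and every suboptimal arm has
a better neighbor. \citet{combes2014} showed that only the neighbors of the best
arm then matter at order $\log T$. They proved a lower bound
$(1-o(1))c(\theta)\log T$, and an upper bound
$(1+\epsilon)c(\theta)\log T+O(\LL)$ for their algorithm OSUB, for every
$\epsilon>0$. Several other algorithms have since been shown to reach $c(\theta)$.

These results leave an unspecified $o(\log T)$ gap between the upper and lower
bounds, and they cannot distinguish two algorithms that both reach $c(\theta)$. We
reduce the gap to $o(\LL)$. As in earlier second-order work on unstructured bandits
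\citep{garivier2019}, we compare algorithms that obey a logarithmic regret bound
uniformly over instances. We call them \emph{sub-UCB}, after \citet{lattimore2018}.

\paragraph{Our contributions.} We treat finitely many arms and stationary rewards.

(a) We prove that the coefficient of $\LL$ in the regret of a sub-UCB algorithm is
at least $2v(\theta)-\frac32c(\theta)$ if the algorithm is anytime, and at least
$2v(\theta)-\frac52c(\theta)$ if it knows $T$. The bounds concern the upper limit
in $T$, at almost every Bernoulli instance (Theorem~\ref{th:lower}).

(b) We propose CSUB (Cover Sampling for Unimodal Bandits), which attains both
coefficients (Theorem~\ref{th:upper}). Knowing the horizon is therefore worth
exactly $c(\theta)\LL$. On the complete graph $v(\theta)=0$, and to our knowledge
the resulting sharp constants $-\frac32$ and $-\frac52$ are new for the classical
bandit too.

(c) We show that CSUB plays arm $k$ at most $72\log(T)/\Delta_k^2$ times in
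expectation, for all $T\ge3$. Here $\Delta_k$ is the gap to the best arm. The known
finite-time bounds for OSUB and IMED-UB instead involve gaps between suboptimal
arms, and they blow up when the means have a nearly flat stretch.

(d) We show that sampling only around the best arm, which is optimal at first
order, can be suboptimal at second order. On a line, a second-order optimal
algorithm cannot limit the arms at distance two to $o(\LL)$ plays
(Corollary~\ref{cor:local}).

(e) For any $\varphi(T)=o(\log T)$, another tuning of CSUB has regret at most
$c(\theta)(\log T-\varphi(T))+O(1)$ on every instance (Theorem~\ref{th:free}). So
the class of uniformly good algorithms has no optimal second-order term.

\section{Related work}

Unimodal bandits on graphs were introduced by \citet{yu2011} and solved at first
order by \citet{combes2014}, whose Theorems 4.1 and 4.2 are the results we refine.
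First-order optimality is also known for unimodal Thompson sampling
\citep{paladino2017,trinh2020} and for IMED-UB \citep{saber2021}. The IMED-UB bound
covers exponential families, and has the form
$(1+\epsilon)c(\theta)\log T+O_\epsilon(\sqrt{\log T})$. \citet{wang2026} obtains
the first-order constant almost surely for Gaussian rewards on a line. The results
for general structures \citep{graves1997,combes2017,degenne2020} and for multimodal
bandits \citep{reveillard2025} are likewise sharp at first order only.
\citet{jun2020} construct a structured problem in which an arm that is irrelevant
at first order must still be played $\Omega(\LL)$ times. Our item (d) is a
phenomenon of a similar kind.

For unstructured bandits, the closest results are those of \citet{honda2015} and
\citet{garivier2019}. The former give a refined upper bound for IMED. The latter
prove that, under a uniform logarithmic guarantee, the regret cannot fall more than
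$O(\LL)$ below the Lai--Robbins term. Together these identify $-\LL$ as the order of
the second term, without matching constants. From \citet{garivier2019} we take the
uniformity requirement and the use of alternatives at distance $1/\log T$.
\citet{honda2019} shows that KL-UCB remains first-order optimal when its exploration
level is lowered by any multiple of the logarithm of the sample size.
Theorem~\ref{th:free} pushes that observation further. \citet{lattimore2018} gives
a strategy for Gaussian bandits that is sub-UCB, minimax optimal and first-order
optimal.

We also borrow from sequential testing and universal coding. Our test statistic is
controlled by the method of mixtures \citep{robbins1970}, with the mixture of
\citet{kt1981}. The iterated-logarithm cost of an unknown parameter in open-ended
tests goes back to \citet{lorden1973} and \citet{pollak1978}. We establish this cost
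for almost every parameter by adapting the volume argument of \citet{rissanen1984}.
Testing the neighbors of the empirical leader is the idea behind OSUB. The
ingredients we add are the constraints at distance two and the resulting vertex
cover, the averaging over time scales that separates anytime from fixed-horizon
algorithms, and a balancing rule that makes a local algorithm sub-UCB at a bounded
cost.

\section{Model and Objectives}

There are $K\ge2$ arms. The $s$-th play of arm $k$ returns $X_{k,s}\in[0,1]$. These
variables are independent, and for each $k$ they are identically distributed with
mean $\mu_k\in(0,1)$. We write $\hat\mu_{k,s}$ for the average of the first $s$
rewards of arm $k$, and $t_k(n)$ for the number of plays of $k$ in rounds
$1,\dots,n$. A policy chooses each arm from the past observations, possibly at
random.

\subsection{Unimodal structure}

The arms are the vertices of a known connected undirected graph $G$. Let $N(k)$ and
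$N_2(k)$ be the sets of arms at distance exactly one and exactly two from $k$. Let
$\Theta_G$ be the set of $\mu\in(0,1)^K$ that have a unique best arm $\ks$, and such
that every other arm has a neighbor with a strictly larger mean. Equivalently, every
arm is joined to $\ks$ by a path along which the means strictly increase. The set
$\Theta_G$ is open. For Bernoulli rewards we write $\theta$ in place of $\mu$.

A \emph{cover at $k$} is a set $S\subset N(k)\cup N_2(k)$ that contains an endpoint
of every edge between $N(k)$ and $N_2(k)$.

\subsection{Regrets}

Let $\mu^\star=\mu_{\ks}$ and $\Delta_k=\mu^\star-\mu_k$. An \emph{algorithm} is a
family $\pi=(\pi_T)_{T\ge3}$ of policies. It is \emph{anytime} if $\pi_T$ does not
depend on $T$. Its regret is $R^\pi(T)=\sum_k\Delta_k\EE[t_k(T)]$, computed under
$\pi_T$. We call $\pi$ \emph{sub-UCB} if, for some constant $C_\pi$ that may depend
on $G$,
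\begin{equation}\label{eq:subucb}
R^\pi(T)\le C_\pi\sum_{k\ne\ks}\frac{\log T}{\Delta_k}
\qquad\text{for all Bernoulli instances $\theta\in\Theta_G$ and all $T\ge3$.}
\end{equation}
UCB satisfies \eqref{eq:subucb} without using the graph \citep{auer2002}. The
condition thus asks that exploiting the structure should lose at most a constant
factor against the guarantee obtained by ignoring it.

Let $I(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and let $w(p,q)=(q-p)/I(p,q)$
for $0\le p<q<1$. For $k\ne\ks$, put $I_k=I(\mu_k,\mu^\star)$ and
$w_k=\Delta_k/I_k$. Thus $w_k$ is the regret paid per unit of evidence against arm
$k$. Define
\[
c(\mu)=\sum_{k\in N(\ks)}w_k,\qquad
v(\mu)=\min_{S\text{ cover at }\ks}\ \sum_{k\in S}w_k,\qquad
d_\iota(\mu)=2v(\mu)-\Big(\frac32+\iota\Big)c(\mu).
\]
The index $\iota$ is $0$ for anytime algorithms and $1$ when the horizon is known.
Our objective is to show that $d_\iota$ is the optimal value of
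\[
D^\pi(\mu)=\limsup_{T\to\infty}\frac{R^\pi(T)-c(\mu)\log T}{\LL}.
\]

\section{Second-order regret}

This section states the lower bound, describes the algorithm, and gives its
guarantees. The proofs are in the appendix.

\subsection{Lower bound on regret}

\begin{theorem}\label{th:lower}
Let rewards be Bernoulli and let $\pi$ be sub-UCB. Set $\iota=0$ if $\pi$ is anytime
and $\iota=1$ otherwise. Then
\[
D^\pi(\theta)\ge d_\iota(\theta)\qquad\text{for Lebesgue-almost every }\theta\in\Theta_G.
\]
Moreover, $D^\pi(\theta)\ge d_\iota(\theta)-c(\theta)/2$ for every $\theta\in\Theta_G$.
\end{theorem}

The proof uses two kinds of alternative instance. In the first, a neighbor $k$ of
$\ks$ is raised to $\theta^\star+1/\log T$. Its advantage is so small that
\eqref{eq:subucb} tolerates about $\log^3T$ plays of $\ks$. In the second, a neighbor
$j\in N_2(\ks)$ of $k$ is raised as well, to a clearly higher value. Now
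\eqref{eq:subucb} tolerates only about $\log T$ plays of $\ks$. Up to $o(\LL)$, and
along a common sequence of horizons, these alternatives force
\begin{align*}
I_k\EE[t_k(T)]&\ge\log T-(\tfrac32+\iota)\LL,\\
I_k\EE[t_k(T)]+I_j\EE[t_j(T)]&\ge\log T-(\tfrac32+\iota)\LL+2\LL.
\end{align*}
Each edge $(k,j)$ thus needs $2\LL$ additional units of evidence, which can be
collected at either endpoint. The cheapest way to serve all edges is a
minimum-weight cover.

\begin{corollary}\label{cor:local}
In the setting of Theorem~\ref{th:lower}, the following holds for almost every
$\theta$. If $\EE[t_j(T)]=o(\LL)$ for all $j\in N_2(\ks)$, then
$D^\pi(\theta)\ge 2v_{\rm loc}(\theta)-(\frac32+\iota)c(\theta)$. Here
$v_{\rm loc}(\theta)$ is the total weight of the arms of $N(\ks)$ that have a
neighbor in $N_2(\ks)$.
\end{corollary}

Since $N(\ks)$ is a cover, $0\le v\le c$. By strict convexity of $I(\cdot,q)$, the
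weight $w(p,q)$ increases strictly with $p$. On a line, the optimal cover is
therefore $N_2(\ks)$, and $v<v_{\rm loc}$ whenever $N_2(\ks)$ is nonempty. For the
line with means $(0.1,0.2,\dots,0.9,\dots,0.2,0.1)$ used by \citet{combes2014}, we
get $c\approx4.50$, $v\approx2.60$, $d_0\approx-1.55$ and $d_1\approx-6.05$.

\subsection{The CSUB algorithm}

CSUB has three parameters: a base level $f$, a surcharge $b$, and a freezing time
$H$, which is either $\infty$ or $T/\log T$. The pair $(f,b)$ is \emph{admissible} if
$f,b:[1,\infty)\to[0,\infty)$ are nondecreasing, $f(x)+b(x)\le\log x$,
$f(x)/\log x\to1$, and either $b\equiv0$ or $b(x)\to\infty$. The \emph{standard
tuning} is the admissible pair
\begin{equation}\label{eq:tuning}
b(x)=2\log\big(1+\tfrac12\log x\big),\qquad f(x)=\log x-b(x).
\end{equation}
Put $h(n)=\sqrt{1+b(n)}$.

In round $n>K$, abbreviate $t_k=t_k(n-1)$ and $\hat\mu_k=\hat\mu_{k,t_k}$. Ties below
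are broken in any fixed way. The \emph{leader} is $L=\arg\max_k\hat\mu_k$. Define
\[
r_k=\sqrt{2\log(n)/t_k},\qquad u=\hat\mu_L-r_L,\qquad
\mathcal P=\{k:\hat\mu_k+r_k\ge u\}.
\]
So $u$ is a lower confidence bound for the leader, and $\mathcal P$ is the set of
plausible arms. The \emph{evidence} against arm $k$ is
\[
Z_k=\max\big\{0,\ t_kI^+(\hat\mu_k,u)-\tfrac12\log t_k\big\},
\]
where $I^+(p,u)=I(p,u)$ if $p<u$, and $I^+(p,u)=0$ otherwise.

Let $\hat w_k=w(\hat\mu_k,\hat\mu_L)$ if $\hat\mu_k<\hat\mu_L<1$, and $\hat w_k=1$
otherwise. Let $S$ be a cover at $L$ that minimizes
\[
\sum_{k\in S}\big(\hat w_k+2^{-k}h(n)^{-1/4}\big).
\]
This is a bipartite vertex cover problem, solved by one minimum cut. The perturbation
prevents oscillation between covers of equal weight. The \emph{threshold} of arm $k$ is
\[
\tau_k=f(n\wedge H)\,\ind\{k\in N(L)\}+b(n\wedge H)\,\ind\{k\in S\}.
\]
Note that $\tau_L=0$, and that $\tau_k\le\log n$ for all $k$.

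\medskip\hrule\smallskip
\noindent\textbf{Algorithm} CSUB$(f,b,H)$
\smallskip\hrule\smallskip
\noindent Play each arm once. In each round $n>K$, use the first rule that applies.
\begin{enumerate}
\item \emph{Forcing.} If $\min_kt_k<h(n)$, play a least played arm.
\item \emph{Exploitation.} If $Z_k\ge\tau_k$ for all $k$, play $L$.
\item \emph{Exploration.} Pick an arm $i$ with $Z_i<\tau_i$. Let $i'$ be the less
played of $i$ and $L$, and let $j$ be a least played arm of $\mathcal P$. If
$t_j\log n<t_{i'}$, play $j$. Otherwise play $i'$.
\end{enumerate}
\hrule\medskip

The comparison of $t_j\log n$ with $t_{i'}$ is the balancing rule. On a fixed
instance, the local tests need $O(\log n)$ samples, so the rule costs $O(1)$ plays. On
a nearly flat stretch of the graph, the local tests take much longer, and the rule
then spreads samples over all plausible arms. With $H=\infty$, the algorithm is anytime.

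\subsection{Finite-time and second-order analysis of CSUB}

\begin{theorem}\label{th:upper}
Let the rewards lie in $[0,1]$, with $\mu\in\Theta_G$. Let $\pi$ be CSUB with the
standard tuning, and with $H=\infty$ (then $\iota=0$) or $H=T/\log T$ (then $\iota=1$).
\begin{enumerate}
\item[(i)] For all $T\ge3$ and $k\ne\ks$, we have $\EE[t_k(T)]\le72\log(T)/\Delta_k^2$.
\item[(ii)] As $T\to\infty$,
\[
R^\pi(T)\le c(\mu)\log T+d_\iota(\mu)\LL+o(\LL).
\]
\end{enumerate}
\end{theorem}

Part (i) shows that CSUB is sub-UCB, so Theorem~\ref{th:lower} applies to it.

\begin{corollary}
For Bernoulli rewards, both versions of CSUB satisfy $D^\pi(\theta)=d_\iota(\theta)$
for almost every $\theta\in\Theta_G$. No anytime sub-UCB algorithm improves on $d_0$,
and no sub-UCB algorithm improves on $d_1$, on a set of positive measure.
\end{corollary}

The analysis rests on the next lemma. It bounds all the misleading evidence that an
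arm can ever produce by a single random variable.

\begin{lemma}\label{lem:W}
Let $W_k=\sup_{s\ge1}\{sI(\hat\mu_{k,s},\mu_k)-\frac12\log s\}$. The variables $W_k$
are independent and nonnegative, and $\PP[W_k\ge x]\le e^{1-x}$ for all $x$. In any
round in which $u\le\mu_k$,
\[
(1+\mu_k-u)\,Z_k\le W_k.
\]
\end{lemma}

Because of the factor $1+\mu_k-u$, the probabilities of exploiting a wrong leader are
summable on each fixed instance as soon as $f(n)\sim\log n$. Only uniformity over
instances limits how small $f$ can be. This gives our last result.

\begin{theorem}\label{th:free}
For every function $\varphi(T)=o(\log T)$, there is an anytime tuning of CSUB with the
following property. For all rewards in $[0,1]$ with $\mu\in\Theta_G$, and all
$k\ne\ks$,
\[
\EE[t_k(T)]\le\frac{\log T-\varphi(T)}{I_k}\,\ind\{k\in N(\ks)\}+O(1).
\]
\end{theorem}

The remainders in Theorems \ref{th:upper}(ii) and \ref{th:free} depend on the instance.

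\section{Conclusion}

We have found the optimal coefficient of $\LL$ in the regret of sub-UCB algorithms for
Bernoulli unimodal bandits, on every graph and at almost every instance. Unlike the
first-order constant, it depends on the arms at distance two from the best arm, and on
whether the horizon is known. On the exceptional null set of an algorithm, our bounds
differ by $c(\theta)/2$ in this coefficient. Closing that difference, and treating other
reward families, remain open.

\appendix
\section*{Appendix}

Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conc} proves
Lemma~\ref{lem:W} and two facts about random walks. Section~\ref{sec:upper} analyzes CSUB.

\section{Proof of Theorem~\ref{th:lower} and Corollary~\ref{cor:local}}\label{sec:lower}

We use the following inequality \citep[equations (6) and (11)]{garivier2019}. For any
policy, any Bernoulli instances $\theta$ and $\lambda$, and any event $F$ determined by
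the first $T$ rounds,
\begin{equation}\label{eq:gms}
\sum_k\EE_\theta[t_k(T)]\,I(\theta_k,\lambda_k)\ \ge\
\PP_\theta[F]\log\frac1{\PP_\lambda[F]}-\log2 .
\end{equation}

The open set $\Theta_G$ is a countable union of compact boxes, on each of which $\ks$ is
constant. It suffices to treat one such box $\mathcal B$. Choose $\kappa\in(0,1/4)$ so
that, on $\mathcal B$, all means lie in $[2\kappa,1-2\kappa]$ and all suboptimal arms
have gap at least $\kappa$. Write $N=N(\ks)$ and $N_2=N_2(\ks)$. In this section, $C$
denotes constants that depend only on $\mathcal B$, $K$ and $C_\pi$.

Let $M$ be a large integer, and set
\[
\mathcal M=\{M+1,\dots,2M\}\ \text{ if }\iota=0,\qquad
\mathcal M=\{2M\}\ \text{ if }\iota=1 .
\]
All probabilities refer to the policy $\pi_{4^M}$. In both cases, this policy equals
$\pi_{2^m}$ for every $m\in\mathcal M$, and $M/|\mathcal M|=M^\iota$.

\paragraph{Alternative instances.}
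Let $\epsilon=1/M$ and $\eta=1/\log M$, with $M$ large enough that
$2\epsilon\le\eta\le\kappa$. For $\theta\in\mathcal B$, we define instances
$\lambda^a=\lambda^a(\theta)$ and numbers $g_a$, for two types of index $a$.
\begin{itemize}
\item For $a=k\in N$, replace $\theta_k$ by $\theta^\star+\epsilon$. Set $g_a=\epsilon$.
\item For an edge $a=(k,j)$ with $k\in N$ and $j\in N_2$, replace $\theta_k$ by
$\theta^\star+\epsilon$ and $\theta_j$ by $\theta^\star+\eta$. Set $g_a=\eta$.
\end{itemize}
In both cases write $k(a)=k$. Note that $\lambda^a$ does not depend on $\theta_{k(a)}$.

Each $\lambda^a$ belongs to $\Theta_G$. Indeed, its best arm is unique. An unmodified arm
other than $\ks$ keeps its better neighbor, because no mean has decreased. Arm $\ks$ now
has the better neighbor $k$, and in the second case $k$ has the better neighbor $j$.

Under $\lambda^a$, arm $\ks$ has gap $g_a$, and every suboptimal arm has gap at least
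$g_a/2$. So \eqref{eq:subucb} gives $\EE_{\lambda^a}[t_{\ks}(4^M)]\le CM/g_a^2$. Let $A_m$
be the event that $\ks$ is played in at least half of the rounds of $(2^{m-1},2^m]$. These
intervals are disjoint, so
\begin{equation}\label{eq:budget}
\sum_{m\in\mathcal M}2^m\,\PP_{\lambda^a}[A_m]
\le4\,\EE_{\lambda^a}[t_{\ks}(4^M)]\le CM/g_a^2 .
\end{equation}

\paragraph{Events that are likely under $\theta$.}
Let $s_M=\lfloor M\log(2)/(2\log(1/\kappa))\rfloor$ and $\rho=\sqrt{\log(M)/s_M}$. For
$k\in N$, $m\in\mathcal M$ and $p\in(0,1)$, define
\[
F_{m,k}(p)=A_m\cap\{t_k(2^m)\ge s_M\}\cap\{|\hat\mu_{k,s_M}-p|\le\rho\}.
\]
This event is determined by the first $2^m$ rounds. Under $\theta$, the event
$F_{m,k}(\theta_k)$ can fail in three ways.

First, outside $A_m$ there are at least $2^{m-2}$ suboptimal plays by round $2^m$. By
\eqref{eq:subucb} and Markov's inequality, $\PP_\theta[A_m^c]\le CM2^{-M}$.

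Second, the likelihood ratio of $\theta$ to $\lambda^k$ after $2^m$ rounds is at most
$\kappa^{-t_k(2^m)}$, and $\kappa^{-s_M}\le2^{M/2}$. With \eqref{eq:budget}, this gives
\[
\PP_\theta[A_m,\ t_k(2^m)<s_M]\le2^{M/2}\,\PP_{\lambda^k}[A_m]\le CM^32^{-M/2}.
\]

Third, Hoeffding's inequality gives
$\PP_\theta[|\hat\mu_{k,s_M}-\theta_k|>\rho]\le2/M^2$. Altogether,
\begin{equation}\label{eq:likely}
\PP_\theta[F_{m,k}(\theta_k)]\ge1-C/M^2 .
\end{equation}

\paragraph{Choice of horizons.}
Define the measurable function
\[
Q_M(\theta)=\sum_a\sum_{m\in\mathcal M}\frac{g_a^2\,2^m}{M\rho}\,
\PP_{\lambda^a(\theta)}\big[F_{m,k(a)}(\theta_{k(a)})\big].
\]
On every sample path, $\int_0^1\ind\{F_{m,k}(p)\}\,dp\le2\rho\,\ind\{A_m\}$. We integrate
the term of index $a$ first in $\theta_{k(a)}$, which leaves $\lambda^a$ unchanged, and then
apply \eqref{eq:budget}. This gives $\int_{\mathcal B}Q_M(\theta)\,d\theta\le C$. By Fatou's
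lemma, $\liminf_MQ_M(\theta)<\infty$ for almost every $\theta\in\mathcal B$.

Fix such a $\theta$. There is a finite $\Gamma\ge1$ with $Q_M(\theta)\le\Gamma$ for
infinitely many $M$. For each of these $M$, some $m\in\mathcal M$ contributes at most
$\Gamma/|\mathcal M|$ to $Q_M(\theta)$. Set $T=2^m$. Then, for all $a$ simultaneously,
\[
\PP_{\lambda^a}\big[F_{m,k(a)}(\theta_{k(a)})\big]\le
\beta_a:=\frac{\Gamma M^\iota\rho}{T g_a^2}.
\]
All limits below are taken along these horizons $T$, which tend to infinity. We have
$\log M=\LL+O(1)$, $\log(1/\rho)=(\frac12+o(1))\LL$ and $\log(1/\eta)=o(\LL)$. Put
$B_T=\log T-(\frac32+\iota)\LL$. Then
\begin{equation}\label{eq:beta}
\log\frac1{\beta_k}=B_T+o(\LL),\qquad
\log\frac1{\beta_{(k,j)}}=B_T+2\LL+o(\LL).
\end{equation}

\paragraph{Constraints on the numbers of plays.}
For large $M$, we have $0\le\log(1/\beta_a)=O(M)$. So \eqref{eq:gms} and
\eqref{eq:likely} yield
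\begin{equation}\label{eq:info}
\sum_l\EE_\theta[t_l(T)]\,I(\theta_l,\lambda^a_l)\ge\log(1/\beta_a)-O(1).
\end{equation}
By \eqref{eq:subucb}, $\EE_\theta[t_k(T)]=O(M)$ for $k\in N$. Hence
\[
\EE_\theta[t_k(T)]\,I(\theta_k,\theta^\star+\epsilon)=I_k\EE_\theta[t_k(T)]+O(1).
\]
Also, $I(\theta_j,\theta^\star+\eta)=(1+o(1))I_j$ for $j\in N_2$. Define
\[
x_k=\frac{I_k\EE_\theta[t_k(T)]-B_T}{2\LL}\quad(k\in N),\qquad
x_j=\frac{I_j\EE_\theta[t_j(T)]}{2\LL}\quad(j\in N_2).
\]
By \eqref{eq:beta} and \eqref{eq:info}, there is a positive sequence $\xi\to0$ such that
the numbers $x'_k=x_k+\xi$ for $k\in N$, and $x'_j=(1+\xi)x_j$ for $j\in N_2$, satisfy
\begin{equation}\label{eq:frac}
x'\ge0,\qquad x'_k+x'_j\ge1\quad\text{for every edge $(k,j)$ between $N$ and $N_2$.}
\end{equation}

\paragraph{Reduction to a cover.}
We apply the standard rounding of fractional bipartite covers. Let $U$ be uniform on
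$(0,1)$. By \eqref{eq:frac}, the set
$\{k\in N:x'_k\ge U\}\cup\{j\in N_2:x'_j\ge1-U\}$ is always a cover at $\ks$. Its expected
weight is at most $\sum_lw_lx'_l$, where $l$ ranges over $N\cup N_2$. Therefore
\[
v(\theta)\le\sum_lw_lx'_l\le(1+\xi)\Big(\sum_lw_lx_l+\xi\,c(\theta)\Big),
\]
and so $\sum_lw_lx_l\ge v(\theta)-o(1)$. Keeping only the arms of $N\cup N_2$ in the regret,
\begin{equation}\label{eq:final}
R^\pi(T)\ge c(\theta)B_T+2\LL\sum_lw_lx_l
\ge c(\theta)\log T+\big(d_\iota(\theta)-o(1)\big)\LL .
\end{equation}
This proves the first claim of the theorem.

For the second claim, repeat the argument with $A_m$ in place of $F_{m,k}(p)$, and with
$\rho=1$. Then \eqref{eq:budget} gives $Q_M(\theta)\le C$ for every $\theta\in\mathcal B$.
The only other change is that $B_T$ decreases by $\frac12\LL$.

Under the hypothesis of Corollary~\ref{cor:local}, $x_j\to0$ for all $j\in N_2$. Then
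\eqref{eq:frac} gives $x_k\ge1-o(1)$ for each $k\in N$ that has a neighbor in $N_2$. Hence
$\sum_lw_lx_l\ge v_{\rm loc}(\theta)-o(1)$, and the first inequality of \eqref{eq:final}
proves the corollary. \qed

\section{Concentration inequalities and Preliminaries}\label{sec:conc}

\subsection{Proof of Lemma~\ref{lem:W}}

Independence is inherited from the rewards, and the term $s=1$ shows that $W_k\ge0$. For
$q\in(0,1)$ and $x\in[0,1]$, the weighted AM--GM inequality gives
\[
\Big(\frac q{\mu_k}\Big)^x\Big(\frac{1-q}{1-\mu_k}\Big)^{1-x}
\le x\,\frac q{\mu_k}+(1-x)\,\frac{1-q}{1-\mu_k}.
\]
At $x=X_{k,s}$, the right side has mean one. The product of the left sides over the first
$s$ rewards is thus a nonnegative supermartingale in $s$, started at one. So is its
integral $\mathsf M_s$ against the probability density $1/(\pi\sqrt{q(1-q)})$. With
$z=s\hat\mu_{k,s}$,
\[
\mathsf M_s=\frac{\Gamma(z+\frac12)\,\Gamma(s-z+\frac12)}{\pi\,s!\ \mu_k^z(1-\mu_k)^{s-z}} .
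\]
We use the classical bounds $s!\le e\sqrt s\,(s/e)^s$ and
$\Gamma(x+\frac12)\ge\sqrt\pi\,(x/e)^x$ for $x\ge0$. The second is an equality at $x=0$, and
follows from the digamma inequality $\psi(x+\frac12)>\log x$. They give
\[
\mathsf M_s\ge\exp\big(sI(\hat\mu_{k,s},\mu_k)-\tfrac12\log s-1\big).
\]
Ville's maximal inequality now yields
$\PP[W_k\ge x]\le\PP[\sup_s\mathsf M_s\ge e^{x-1}]\le e^{1-x}$.

For the last claim, we may assume that $Z_k>0$. Then $p:=\hat\mu_k<u\le\mu_k$. The function
$I(p,\cdot)$ is convex and vanishes at $p$, so
\[
I(p,\mu_k)\ge\frac{\mu_k-p}{u-p}\,I(p,u)\ge(1+\mu_k-u)\,I(p,u).
\]
It follows that
$W_k\ge(1+\mu_k-u)(Z_k+\frac12\log t_k)-\frac12\log t_k\ge(1+\mu_k-u)Z_k$. \qed

\subsection{Preliminary results}

\begin{lemma}\label{lem:last}
Consider i.i.d.\ variables with values in an interval of length $B$, and let $\delta>0$. Let
$\sigma$ be the largest $s$ for which the average of the first $s$ variables is at least
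$\delta$ below their mean, with $\sigma=0$ if there is no such $s$. Then
$\PP[\sigma\ge m]\le e^{-2m\delta^2/B^2}$ for $m\ge1$, and $\EE[\sigma]\le B^2/(2\delta^2)$.
The same holds for deviations above the mean.
\end{lemma}

\begin{proof}
Let $D_s$ be $s$ times the mean, minus the sum of the first $s$ variables. By Hoeffding's
lemma, $\exp((4\delta D_s-2s\delta^2)/B^2)$ is a supermartingale. If $D_s\ge s\delta$ for some
$s\ge m$, it reaches $e^{2m\delta^2/B^2}$. Apply Ville's inequality, and then sum over $m$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $\Lambda_s$ be a random walk started at $0$, with bounded i.i.d.\ increments of mean $J>0$.
There is a constant $C$, depending only on the law of the increments, with the following
property. For each $x>0$, there is a random variable $V_x\ge0$ with $\EE[V_x]\le x/J+C$ such
that, for all $s\ge1$ and $y\ge0$,
\[
\Lambda_s<x+y\quad\Longrightarrow\quad s\le V_x+2y/J .
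\]
\end{lemma}

\begin{proof}
Let $\nu$ be the first time at which $\Lambda_\nu\ge x$. The overshoot is bounded, so Wald's
identity gives $\EE[\nu]\le x/J+C$. Let $\nu'$ be the largest $s\ge0$ with
$\Lambda_{\nu+s}-\Lambda_\nu\le sJ/2$. By the strong Markov property and Lemma~\ref{lem:last},
$\EE[\nu']\le C$. Set $V_x=\nu+\nu'$. If $s>V_x$, then $\Lambda_s>x+(s-\nu)J/2$. In that case,
$\Lambda_s<x+y$ implies $s<\nu+2y/J$.
\end{proof}

We also use Pinsker's inequality, $I(p,q)\ge2(p-q)^2$.

\section{Proofs of the regret upper bounds}\label{sec:upper}

Unless stated otherwise, $(f,b)$ is any admissible pair, $H\in\{\infty,T/\log T\}$, and rounds
satisfy $K<n\le T$. In particular, $\log n>1$.

\subsection{Properties of a single round}

\begin{lemma}\label{lem:explore}
The arm $k$ played in an exploration round satisfies $k\in\mathcal P$, $t_k\le t_L$, and
$t_k\le t_l\log n$ for all $l\in\mathcal P$.
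\end{lemma}

\begin{proof}
Clearly $L\in\mathcal P$. If $i\notin\mathcal P$, then $\hat\mu_i<u-r_i$. Pinsker's inequality
then gives $Z_i\ge4\log n-\frac12\log n>\tau_i$, a contradiction. So $i'$ and $j$ both belong to
$\mathcal P$. If $t_j\log n<t_{i'}$, the played arm $j$ is least played in $\mathcal P$, and the
claims follow. Otherwise the played arm is $i'$, which satisfies $t_{i'}\le t_L$ and
$t_{i'}\le t_j\log n\le t_l\log n$ for all $l\in\mathcal P$.
\end{proof}

Let $W=\max_kW_k$. Call round $n$ \emph{good} if $W\le3\log n$, and \emph{bad} otherwise. In a
good round, Pinsker's inequality gives $2t_k(\hat\mu_k-\mu_k)^2\le4\log n$ for all $k$.
Consequently,
\begin{equation}\label{eq:good}
|\hat\mu_k-\mu_k|\le r_k\ \text{ for all }k,\qquad u\le\mu_L,\qquad\ks\in\mathcal P .
\end{equation}
A \emph{mistake on $k$} is a good exploitation round with $L=k\ne\ks$.

\begin{lemma}\label{lem:mistake}
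Let $k\ne\ks$.
\begin{enumerate}
\item[(a)] If round $n$ is a mistake on $k$, then $W_l\ge(1+\mu_l-\mu_k)f(n\wedge H)$ for every
$l\in N(k)$ with $\mu_l>\mu_k$.
\item[(b)] If $\ks\notin N(k)$, then round $n$ is a mistake on $k$ with probability at most
$(e+e^2)\,e^{-f(n\wedge H)-b(n\wedge H)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a mistake on $k$, we have $u\le\mu_k$, and $Z_l\ge\tau_l$ for all $l$. By Lemma~\ref{lem:W},
$W_l\ge(1+\mu_l-\mu_k)\tau_l$ whenever $\mu_l>\mu_k$. This proves (a).

For (b), fix a path from $k$ to $\ks$ with strictly increasing means. Let $l$ be its last vertex
in $N(k)$. Since $l\ne\ks$, it has a successor $l'$ on the path. This successor is neither $k$
nor a neighbor of $k$, so $l'\in N_2(k)$. Both arms are deterministic and better than $k$, and
the cover $S$ contains at least one of them. Write $f$ and $b$ for the values at $n\wedge H$. If
$l\in S$, then $W_l\ge f+b$. If $l'\in S$, then $W_l\ge f$ and $W_{l'}\ge b$. By
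Lemma~\ref{lem:W}, these two events have probabilities at most $e^{1-f-b}$ and $e^{2-f-b}$.
\end{proof}

\begin{lemma}\label{lem:path}
For $k\ne\ks$, let $\sigma_k$ be the largest $s$ with
$\hat\mu_{\ks,s}\le\mu^\star-\Delta_k/4$, or $0$ if there is none. For $3\le m\le T$,
\[
t_k(m)\le1+\Big(\frac{32}{\Delta_k^2}+\sigma_k\Big)\log m
+\#\{K<n\le m:\ n\text{ is bad or is a mistake on }k\}.
\]
\end{lemma}

\begin{proof}
It suffices to show that $t_k\le(32/\Delta_k^2+\sigma_k)\log n$ whenever $k$ is played in a good
forcing or exploration round $n$. In a forcing round, $t_k<h(n)\le\sqrt{1+\log n}$, which is enough.

In a good exploration round, Lemma~\ref{lem:explore} gives $u\le\hat\mu_k+r_k$ and $r_L\le r_k$.
With \eqref{eq:good},
\[
\hat\mu_{\ks}\le\hat\mu_L=u+r_L\le\hat\mu_k+2r_k\le\mu_k+3r_k .
\]
Suppose that $t_k>32\log(n)/\Delta_k^2$. Then $r_k<\Delta_k/4$, so
$\hat\mu_{\ks}<\mu^\star-\Delta_k/4$, and hence $t_{\ks}\le\sigma_k$. Since $\ks\in\mathcal P$,
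Lemma~\ref{lem:explore} gives $t_k\le\sigma_k\log n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}(i)}

Fix $k\ne\ks$ and write $\Delta=\Delta_k<1$. We take expectations in Lemma~\ref{lem:path}. By
Lemma~\ref{lem:last}, $\EE[\sigma_k]\le8/\Delta^2$. By Lemma~\ref{lem:W}, the expected number of
bad rounds is at most $\sum_{n>K}eKn^{-3}\le e/(2K)<1$. We show below that the expected number of
mistakes on $k$ is at most $30\log(T)/\Delta^2$. It follows that
\[
\EE[t_k(T)]\le2+70\log(T)/\Delta^2\le72\log(T)/\Delta^2 .
\]

\paragraph{Mistakes when $\ks\notin N(k)$.}
The standard tuning has $f(x)+b(x)=\log x$. By Lemma~\ref{lem:mistake}(b), the expected number of
mistakes is at most
\[
(e+e^2)\sum_{n=3}^T\frac1{n\wedge H}\le(e+e^2)\Big(\log T+\frac TH\Big)\le21\log T .
\]

\paragraph{Mistakes when $\ks\in N(k)$.}
Let $p(x)=e^{1-(1+\Delta)f(x)}$, which is nonincreasing. By Lemma~\ref{lem:mistake}(a) with $l=\ks$,
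round $n$ is a mistake on $k$ with probability at most $p(n\wedge H)$. Put $y=\frac12\log x$. Since
$\sup_{y\ge0}(1+y)^2e^{-y}=4/e$, we have $e^{-f(x)}=(1+y)^2/x\le(4/e)e^{-y}$. Hence
\[
p(x)=e\cdot e^{-f(x)}\big(e^{-f(x)}\big)^\Delta\le\frac{4(1+y)^2e^{-\Delta y}}{x}.
\]
Comparing the sum with an integral, and using $dx/x=2\,dy$,
\[
\sum_{n=3}^Tp(n)\le8\int_0^{\frac12\log T}(1+y)^2e^{-\Delta y}\,dy
\le8\Big(1+\frac{\log T}2\Big)\Big(\frac1\Delta+\frac1{\Delta^2}\Big)
\le\frac{24\log T}{\Delta^2}.
\]
If $H=T/\log T$, the rounds $n>H$ add at most $Tp(H)$. Since $1+y\le(1+\Delta y)/\Delta$,
\[
Tp(H)\le4\log T\,\sup_{y\ge0}(1+y)^2e^{-\Delta y}
\le\frac{16\log T}{e\Delta^2}\le\frac{6\log T}{\Delta^2}.
\]
This completes the proof. \qed

\subsection{A bound for all admissible tunings}

Among the covers at $\ks$ of weight $v(\mu)$, let $S^\circ$ be the one that minimizes
$\sum_{k\in S}2^{-k}$. It is unique, because distinct sets have distinct sums. Define
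\[
\tau^\circ_k=f(T\wedge H)\,\ind\{k\in N(\ks)\}+b(T\wedge H)\,\ind\{k\in S^\circ\}.
\]

\begin{proposition}\label{prop:main}
For every $k\ne\ks$,
\[
\EE[t_k(T)]\le\frac{\tau_k^\circ+\frac12\log(1+\tau_k^\circ)}{I_k}+e_T,
\]
where $e_T=O(1)$ if $b\equiv0$, and $e_T=o(b(T))$ if $b\to\infty$.
\end{proposition}

\begin{proof}
Here $C$ denotes positive deterministic constants. They may depend on the instance and on $(f,b)$,
but not on $n$ or $T$. Let $\delta=\frac14\min_{l\ne\ks}\Delta_l$. Let $\sigma$ be the largest $s$
such that $|\hat\mu_{l,s}-\mu_l|\ge\delta$ for some arm $l$, or $0$ if there is none. By
Lemma~\ref{lem:last}, $\sigma$ has finite moments of all orders. Also, $\sigma_l\le\sigma$ for all
$l\ne\ks$.

\medskip\noindent\emph{Step 1: an initial period of finite expected length.}
Let $\alpha=\min_{l\ne\ks}\max_{l'\in N(l)}(\mu_{l'}-\mu_l)$, which lies in $(0,1)$ by unimodality.
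For $3\le n\le T$, we have $n\wedge H\ge n/\log n$. Since $f(x)\sim\log x$, it follows that
\[
(1+\alpha)f(n\wedge H)\ge(1+\alpha/2)\log n\qquad\text{for }n\ge C.
\]
So if a round $n\ge C$ is a mistake, Lemma~\ref{lem:mistake}(a) gives $W\ge(1+\alpha/2)\log n$. The
same inequality holds if the round is bad. Thus no bad round and no mistake occurs after
\[
n_1=C+\exp\big(W/(1+\alpha/2)\big).
\]
By Lemma~\ref{lem:W}, $\EE[n_1]<\infty$. Summing Lemma~\ref{lem:path} over the suboptimal arms gives
\[
t_{\ks}(n-1)\ge n-1-K\big(1+n_1+(2\delta^{-2}+\sigma)\log n\big).
\]
Recall that $\log n\le\sqrt n$, and set $n_0=C(n_1+\sigma^2)$ with $C$ large enough. Then
$\EE[n_0]<\infty$, $n_0\ge K$, and every round $n\in(n_0,T]$ is good, is not a mistake, and satisfies
\begin{equation}\label{eq:late}
t_{\ks}\ge n/2>\sigma,\qquad4\sqrt{\log(n)/n}\le\delta .
\end{equation}

\medskip\noindent\emph{Step 2: the cover stabilizes.}
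Suppose that $b\to\infty$, so that $h\to\infty$. By Hoeffding's inequality and the Borel--Cantelli
lemma, almost surely $|\hat\mu_{l,s}-\mu_l|\le s^{-1/3}$ for all $l$ and all large $s$. In a
non-forcing round, every arm has been played at least $h(n)$ times. Also, $w$ is smooth near each point
$(\mu_l,\mu^\star)$ with $l\ne\ks$. So in all sufficiently late non-forcing rounds we have $L=\ks$, and
the objective minimized by $S$ equals
\[
\sum_{l\in S}w_l+h(n)^{-1/4}\sum_{l\in S}2^{-l}+O\big(h(n)^{-1/3}\big).
\]
There are finitely many covers. Hence there is an almost surely finite $n_2\ge1$ such that $L=\ks$ and
$S=S^\circ$ in every non-forcing round $n>n_2$. The variable $n_2$ is a function of the rewards
$(X_{l,s})$, and does not depend on $T$.

Set $y=b(n_2\wedge T)$. Dominated convergence gives $\EE[y]=o(b(T))$. If instead $b\equiv0$, set $y=0$.
In both cases, since $f$ and $b$ are nondecreasing,
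\begin{equation}\label{eq:thr}
\tau_k\le\tau_k^\circ+y\qquad\text{in every non-forcing round $n\le T$ with $L=\ks$.}
\end{equation}

\medskip\noindent\emph{Step 3: late plays of $k$.}
Suppose that $k$ is played in a round $n\in(n_0,T]$, and write $s=t_k(n-1)$. By Step 1, this is not an
exploitation round. If it is a forcing round, then $s\le h(T)$.

If it is an exploration round with $L\ne\ks$, then \eqref{eq:late} gives
$\hat\mu_L\ge\hat\mu_{\ks}>\mu^\star-\delta\ge\mu_L+3\delta$. So $t_L\le\sigma$, and
Lemma~\ref{lem:explore} gives $s\le\sigma$.

There remains the case of an exploration round with $L=\ks$. By \eqref{eq:good} and \eqref{eq:late},
\begin{equation}\label{eq:u}
0\le\mu^\star-u\le2r_{\ks}\le4\sqrt{\log(n)/n}\le\delta .
\end{equation}
The arm $i$ picked by the algorithm is not $\ks$, because $\tau_i>0$. If $t_i>\sigma$, then
$u-\hat\mu_i\ge2\delta$, and Pinsker's inequality gives
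$8\delta^2t_i-\frac12\log t_i\le Z_i<\tau_i$. Therefore
\begin{equation}\label{eq:crude}
t_i\le\sigma\qquad\text{or}\qquad t_i\le C(1+\tau_i)\le2C\log n .
\end{equation}
If $k\ne i$, then $k\ne i'$, so $k$ was chosen by the balancing rule. In that case,
$s<t_i/\log n\le\sigma+C$.

Now suppose that $k=i$ and $s>\sigma$, so that $\hat\mu_k<u$. Define the random walk
\[
\Lambda_s=\sum_{m=1}^s\Big(X_{k,m}\log\frac{\mu_k}{\mu^\star}
+(1-X_{k,m})\log\frac{1-\mu_k}{1-\mu^\star}\Big).
\]
Its increments are bounded and have mean $I_k$. We have
\[
sI(\hat\mu_k,u)\ge s\Big(\hat\mu_k\log\frac{\mu_k}u+(1-\hat\mu_k)\log\frac{1-\mu_k}{1-u}\Big)
\ge\Lambda_s-Cs(\mu^\star-u)\ge\Lambda_s-C .
\]
The first inequality drops the term $sI(\hat\mu_k,\mu_k)\ge0$. The second holds because $u$ lies in
$[\mu^\star-\delta,\mu^\star]\subset(0,1)$. The third follows from \eqref{eq:u} and \eqref{eq:crude}.
Combining this with $Z_k<\tau_k$, and using \eqref{eq:crude} and \eqref{eq:thr},
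\[
\Lambda_s<\tau_k+\tfrac12\log(1+\tau_k)+C\le x+\tfrac32y,
\qquad\text{where }x=\tau_k^\circ+\tfrac12\log(1+\tau_k^\circ)+C .
\]
The level $x$ is deterministic. Lemma~\ref{lem:walk} gives $s\le V_x+3y/I_k$.

\medskip\noindent\emph{Step 4: conclusion.}
Consider the last round up to $T$ in which $k$ is played. Either this round is at most $n_0$, or Step 3
applies to it. In all cases,
\[
t_k(T)\le n_0+h(T)+\sigma+C+V_x+3y/I_k .
\]
We now take expectations. We have $\EE[V_x]\le x/I_k+C$. If $b\equiv0$, then $h(T)=1$ and $y=0$. If
$b\to\infty$, then $h(T)$ and $\EE[y]$ are both $o(b(T))$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}(ii)}

For both choices of $H$, we have $\log(T\wedge H)=\log T-\iota\LL$. The tuning \eqref{eq:tuning}
therefore gives
\[
b(T\wedge H)=2\LL+O(1),\qquad f(T\wedge H)=\log T-(2+\iota)\LL+O(1).
\]
The term $\frac12\log(1+\tau_k^\circ)$ equals $\frac12\LL+O(1)$ for $k\in N(\ks)$, and is $o(\LL)$ for
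the other arms. By Proposition~\ref{prop:main},
\[
I_k\EE[t_k(T)]\le\Big(\log T-\big(\tfrac32+\iota\big)\LL\Big)\ind\{k\in N(\ks)\}
+2\LL\ \ind\{k\in S^\circ\}+o(\LL).
\]
Multiply by $w_k$, sum over $k\ne\ks$, and use $\sum_{k\in S^\circ}w_k=v(\mu)$. \qed

\subsection{Proof of Theorem~\ref{th:free}}

For integers $n\ge1$, let $F(n)=\log n-\max\{\varphi(n),0\}-\frac12\log(1+\log n)$. Then
$F(n)\le\log n$ and $F(n)\sim\log n$. Take $b\equiv0$, $H=\infty$ and
\[
f(x)=\max\Big\{0,\ \inf_{n\ge\lfloor x\rfloor}F(n)\Big\}.
\]
The pair $(f,b)$ is admissible. For large $T$ we have $f(T)\le F(T)$, and hence
\[
f(T)+\tfrac12\log(1+f(T))\le\log T-\varphi(T).
\]
Here $\tau_k^\circ=f(T)\ind\{k\in N(\ks)\}$, so Proposition~\ref{prop:main} gives the result. \qed

\end{document}
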